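# Herding with Hidden Units Stays in a Ball of Polynomial Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding with hidden variables matches moments at the rate $O(1/T)$, with a constant given by the radius of the weight trajectory. The general bounds available for this radius grow exponentially with the number $K$ of hidden units. We prove a polynomial bound for all discrete models whose hidden units are conditionally independent, including restricted Boltzmann machines. The degree depends only on the visible space and the types of unit used. No assumption is made on the data, the initial weights or the breaking of ties. The bound holds for idealized herding and for a tractable version based on local search with memory. We also show that the degree cannot be a universal constant, and that the radius can be exponential if pseudo-samples are only required to score as well as the best data case.

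## 1 Introduction

Welling [13] introduced herding for partially observed random fields. He showed that feature averages over pseudo-samples track those over the imputed data as long as the weights stay bounded. He proved boundedness under the assumption that every direction in weight space gives different energies to some two data cases. This assumption fails for every restricted Boltzmann machine (RBM) with $\pm1$ units: if exactly one coupling is nonzero, all visible vectors have the same minimal energy.

Gelfand et al. [8] removed the assumption by invoking the perceptron cycling theorem [6], which only asks that the updates come from a finite set and have nonpositive inner product with the weights. That theorem was made quantitative in [1]. More recently, Czerwiński et al. [7] obtained the radius $(2/\delta)^{d-1}$ for unit updates spanning dimension $d$, where $\delta\le1$ is a condition measure. Harks [9] constructed invariant polytopes for a related greedy rule, with an explicit scale that also contains a factor of at least $2^d$. For a model with $K$ hidden units $d$ is proportional to $K$, so these estimates improve on the elementary $O(1/\sqrt T)$ rate only after exponentially many iterations. The sharper results in [3, 10] concern a fixed vector of target moments. With hidden variables the target moves with the weights.

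We show that for $N$ data cases and $K$ conditionally independent hidden units,

$$\|w_t\|\le\|w_0\|+C(NK)^\kappa\quad\text{for all }t,$$

where $C$ and $\kappa$ depend only on the visible space and the types of unit. For an RBM they depend only on the number of visible units. To our knowledge this is the first bound that is subexponential in $K$. The perceptron condition alone does not imply it, as section 8 shows.

The proof has two parts. In section 4 we show that the energy gap, once polynomially bounded, remains so. This is a stability statement for a nonconvex subgradient method with constant stepsize, a subject studied qualitatively in [11]. In section 5 we show that the weights cannot travel far while the relevant energies stay close together. Both parts rest on the fact that units whose weights lie in the same cone move together. We can therefore count units per cone, and a count can double only $O(\log K)$ times.

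## 2 Herding with Many Hidden Units

Let $\mathcal X$ be a finite set of visible states. A *unit type* is a feature map $g:\mathcal X\times\mathcal Z\to\mathbb R^d$ with $\mathcal Z$ finite. We fix a finite list $\mathcal G$ of types, each with its own $\mathcal Z$ and $d$. A model has $K$ units. Unit $j$ has a type $g_j\in\mathcal G$, a hidden variable $z_j$ and a weight vector $w_j$. The energy is $-\sum_jw_j\cdot g_j(x,z_j)$, and we write $g(x,z)$ for the concatenation of all features.

An RBM uses the type $g(x,z)=(zx,z)$ with $z=\pm1$, and one unit of type $g(x,z)=x$ for the visible biases. An arbitrary finite random field is the case $K=1$.

The *score* of a visible state is

$$F_x(w)=\sum_j\max_{z_j}\,w_j\cdot g_j(x,z_j).$$

Let $x_1,\dots,x_N$ be the data, and let $\mathcal C\subseteq\mathcal X$ be a set of candidates containing the data. Step $t$ of herding is

$$x_t^*\in\arg\max_{x\in\mathcal C}F_x(w_t),\qquad w_{t+1}=w_t+v_t,\qquad v_t=\frac1N\sum_ng(x_n,z_{nt}^*)-g(x_t^*,z_t^*).\tag{1}$$

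Here $z_{nt}^*$ and $z_t^*$ minimize the energy given $x_n$ and $x_t^*$ respectively. Ties are broken arbitrarily. For $\mathcal C=\mathcal X$ this is the idealized herding of [13].

The *gap* is

$$G_t=\max_{x\in\mathcal C}F_x(w_t)-\frac1N\sum_nF_{x_n}(w_t)=-w_t\cdot v_t\ge0.$$

For $\mathcal C=\mathcal X$ it is minus the Tipi function of [13]. It is a difference of convex functions of the weights and need not be convex. From (1),

$$\|w_{t+1}\|^2-\|w_t\|^2=-2G_t+\|v_t\|^2.\tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes a constant that depends only on $\mathcal X$ and $\mathcal G$ and may change from line to line. We write "poly" for a bound of the form $C(NK)^C$.

## 3 Ray Coordinates

For each type, cut its weight space by the coordinate hyperplanes and by all hyperplanes $w\cdot g(x,z)=w\cdot g(x,z')$. Refine the resulting cones to a simplicial fan. Every function $w\mapsto\max_zw\cdot g(x,z)$ is linear on each cone. Let $\mathcal R$ be the disjoint union, over types, of the rays of these fans. Let $R=|\mathcal R|$, and let $e_\rho$ be the unit vector on ray $\rho$.

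Expanding the weights of unit $j$ in a cone that contains them gives unique coordinates

$$w_{jt}=\sum_\rho\alpha_{j\rho}(t)\,e_\rho,\qquad\alpha_{j\rho}(t)\ge0.$$

They vanish for rays outside that cone and for rays of other types. Put $m_\rho(t)=\sum_j\alpha_{j\rho}(t)$ and $a_{x\rho}=\max_ze_\rho\cdot g(x,z)$, where $g$ is the type of $\rho$.

A *window* $I=[s,t]$ consists of the integer times $s,\dots,t$ and the steps $s,\dots,t-1$. Its length is $|I|=t-s$, and $\Delta_I$ denotes the increment from $s$ to $t$. The pair $(j,\rho)$ is *persistent* on $I$ if $\alpha_{j\rho}>0$ at all times of $I$, and *transient* otherwise. Let $P_j(I)$ be the set of persistent rays of unit $j$. For $U\subseteq\mathcal R$, let $n_U(I)$ be the number of units with $U\subseteq P_j(I)$, and write $n_\rho=n_{\{\rho\}}$. These counts can only grow when we pass to a subwindow. Finally, define

$$Q_\rho(I)=\sum_{\tau=s}^{t-1}\Big(\frac1N\sum_na_{x_n\rho}-a_{x_\tau^*\rho}\Big).$$

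We will use three properties.

**P1.** *In one step each $w_j$ and each $\alpha_{j\rho}$ changes by at most $C$, and each score and the gap change by at most $CK$. Also $\|v_t\|^2\le CK$ and $|Q_\rho(I)|\le C|I|$.* This holds because the features are bounded and the coordinates are continuous piecewise linear, hence Lipschitz, functions of $w_j$.

**P2.** $F_x(w_t)=\sum_\rho a_{x\rho}m_\rho(t)$. This is linearity on cones.

**P3.** *If $(j,\rho)$ is persistent on $I$, then $e_\rho\cdot\Delta_Iw_j=Q_\rho(I)$. Hence $\sqrt{n_\rho(I)}\,|Q_\rho(I)|\le\|\Delta_Iw\|$.* To see this, let $z$ maximize $w_j\cdot g_j(x,z)$. Then $\sum_\rho\alpha_{j\rho}\,(a_{x\rho}-e_\rho\cdot g_j(x,z))=0$, and all terms are nonnegative. So $e_\rho\cdot g_j(x,z)=a_{x\rho}$ whenever $\alpha_{j\rho}>0$. Now substitute in (1).

## 4 Descent

We want to show that a large gap decreases after polynomially many steps. The first lemma says that a large gap forces the weights to drift.

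**Lemma 1:** There is a constant $C_1\ge1$, depending only on $\mathcal X$ and $\mathcal G$, with the following property. Put $\varepsilon=1/(C_1N)$. If $T\ge1$ and $G_s\ge C_1KT$, then $\|\Delta_Iw\|\ge\varepsilon|I|$ for every window $I\subseteq[s,s+T]$.

**Proof:** Let $S$ be the set of states chosen in $[s,s+T]$, and let $P$ be the set of rays with $n_\rho([s,s+T])\ge1$. Let $x^-$ be a data case with the lowest score at time $s$. Consider the following system in $\lambda\in\mathbb R^P$:

$$\sum_{\rho\in P}(a_{x\rho}-a_{x_n\rho})\lambda_\rho\ge0,\qquad\sum_{\rho\in P}(a_{x\rho}-a_{x^-\rho})\lambda_\rho\ge1\qquad(x\in S,\ n\le N).$$

By P1, at time $s$ every $x\in S$ scores within $CKT$ of the best candidate, and $m_\rho(s)\le CKT$ for $\rho\notin P$. By P2, the vector $\lambda_\rho=m_\rho(s)/G_s$ therefore satisfies the system up to an error $C/C_1$.

After deleting repeated inequalities, the system belongs to a finite family determined by $\mathcal X$ and $\mathcal G$. By Farkas' lemma an infeasible system remains infeasible under a sufficiently small relaxation. So for large $C_1$ our system is feasible, and by finiteness it has a solution with $\|\lambda\|\le C$. Averaging the inequalities over the data and using P3 gives

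$$|I|/N\le-\sum_{\rho\in P}\lambda_\rho Q_\rho(I)\le C\|\Delta_Iw\|.\qquad\square$$

The second lemma is the usual energy inequality for subgradient steps. The error caused by nonconvexity involves only transient pairs.

**Lemma 2:** For every window $I=[s,t]$,

$$\sum_{\tau=s}^{t-1}(G_\tau-G_s)+\tfrac12\|\Delta_Iw\|^2\le CK|I|+\sum_{(j,\rho)\text{ transient}}\alpha_{j\rho}(s)\big(|Q_\rho(I)|+\|\Delta_Iw_j\|\big).$$

**Proof:** Summing (2) gives $\sum_\tau G_\tau+\frac12\|\Delta_Iw\|^2=\frac12\sum_\tau\|v_\tau\|^2-w_s\cdot\Delta_Iw$. Each $x_\tau^*$ was a candidate at time $s$, so P2 gives $|I|G_s\ge-\sum_\rho m_\rho(s)Q_\rho(I)$. The left side of the claim is thus at most

$$CK|I|+\sum_{j,\rho}\alpha_{j\rho}(s)\big(Q_\rho(I)-e_\rho\cdot\Delta_Iw_j\big).$$

The persistent terms vanish by P3. $\square$

It remains to find a window on which this error is small. We borrow three ideas: De Giorgi's functional for gradient flows [2], the principle that a Lipschitz path is nearly linear on an extremal interval [4], and a variant of Peetre's $K$-functional between $\ell_1$ and $\ell_2$ [5]. Everything we need about them is proved below.

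**Proposition 1:** There is an integer $1\le T_0\le\text{poly}$ such that $G_{t_0}\ge C_1KT_0$ implies $G_{t_0+T_0}<G_{t_0}$.

**Proof:** Let $M$ and $T_0$ be large powers of two, to be fixed at the end, and put $\gamma=M^{-4}$. The constants $C$ below do not depend on $M$. Suppose the claim fails on $I_0=[t_0,t_0+T_0]$. Lemma 1 applies to all subwindows of $I_0$.

*Step 1: an extremal window.* For windows $I\subseteq I_0$ of positive length, times $s$, and $D>0$, define

$$J(I)=\Delta_IG+\frac{\|\Delta_Iw\|^2}{2|I|},\qquad D(I)^2=\max_{t,t'\in I}\Big(\|w_t-w_{t'}\|^2+|I|\,|G_t-G_{t'}|\Big),$$

$$k_\rho(s,D)=\min_{A\subseteq\{1,\dots,K\}}\Big(\varepsilon+\sqrt{|A|}+\frac1D\sum_{j\notin A}\alpha_{j\rho}(s)\Big),\qquad\Phi(I)=\min_{s\in I}\prod_\rho k_\rho(s,D(I)).$$

We have $\varepsilon\le k_\rho\le2\sqrt K$, and $k_\rho$ is nonincreasing in $D$. Hence $\Phi(I')\ge\Phi(I)$ whenever $I'\subseteq I$.

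Among the dyadic subwindows of $I_0$, including $I_0$, choose $I$ to maximize

$$W(I)=\Phi(I)\,J(I)\,|I|^{\gamma-1}.$$

Write $T=|I|$ and $J=J(I)$. Lemma 1 gives $J(I_0)\ge\varepsilon^2T_0/2$, so $J>0$. P1 gives $J\le CKT$. From $W(I)\ge W(I_0)$ we obtain

$$T^\gamma\ge C^{-1}(\varepsilon/K)^{R+2}\,T_0^\gamma.\tag{3}$$

We will take $T_0$ large enough that $T\ge M^2$. Put $\ell=T/M$, and for the rest of the proof shift time so that $I=[0,T]$.

*Step 2: the weights and the gap are nearly linear on $I$.* Let

$$\bar v=\Delta_Iw/T,\qquad b=\Delta_IG/T,\qquad\sigma^2=b+\|\bar v\|^2=J/T+\|\bar v\|^2/2.$$

Then $J\le\sigma^2T$, $|b|\le\sigma^2$ and $\varepsilon^2\le\|\bar v\|^2\le2\sigma^2$. The deviations

$$u_t=w_t-w_0-t\bar v,\qquad H_t=G_t-G_0-bt+\bar v\cdot u_t$$

vanish at $0$ and at $T$. Let $I'\subseteq I$ be dyadic of depth $i$, meaning $|I'|=2^{-i}T$. Maximality of $W(I)$ and monotonicity of $\Phi$ give $J(I')\le2^{-i(1-\gamma)}J$. Expanding the square in $J(I')$,

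$$\Delta_{I'}H+\frac{\|\Delta_{I'}u\|^2}{2|I'|}=J(I')-2^{-i}J\le\theta_iJ,\qquad\theta_i=2^{-i}(2^{i\gamma}-1)\le\gamma i2^{-i/2}.\tag{4}$$

When we sum over the windows of depth $i$, the increments of $H$ cancel. This leaves $\sum_{I'}\|\Delta_{I'}u\|^2\le2\theta_i\sigma^2T^2$.

For $0<t<T$, each of $[0,t]$ and $[t,T]$ can be partitioned into dyadic windows, at most one of each depth. Let $\delta_j=\max_{t\in I}\|u_{jt}\|$. Then $\delta_j\le\sum_i\big(\sum_{I'\text{ of depth }i}\|\Delta_{I'}u_j\|^2\big)^{1/2}$, and Minkowski's inequality gives $\|\delta\|\le\sigma T\sum_i\sqrt{2\theta_i}\le C\sqrt\gamma\,\sigma T$. Applying (4) to both partitions gives $|H_t|\le J\sum_i\theta_i\le C\gamma\sigma^2T$. Since $\sqrt\gamma\,T=\ell/M$,

$$\|\delta\|\le C\sigma\ell/M,\qquad|G_t-G_0-bt|\le C\sigma^2\ell/M\quad(t\in I).\tag{5}$$

*Step 3: a block where the transient coordinates are small.* Divide $I$ into $M$ blocks of length $\ell$. Fix $(j,\rho)$, and for real $t\in[0,T]$ let $\phi(t)$ be the $\rho$-coordinate of $w_{j0}+t\bar v_j$. This function is nonnegative and $C\|\bar v_j\|$-Lipschitz. It has at most $C$ affine pieces, because a line meets each cone in an interval. At integer times it is within $C\delta_j$ of $\alpha_{j\rho}$.

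If $(j,\rho)$ is transient on a block, then on that block $\min\phi\le C\delta_j$, and so

$$\max\alpha_{j\rho}\le C\delta_j+C\|\bar v_j\|\ell.$$

For all but $C$ blocks, $\phi$ is affine on the block together with its two neighbours. On such a block nonnegativity implies $\max\phi\le2\min\phi$, and the last term can be dropped. Squaring and summing over pairs and blocks gives a total of at most $C(M\|\delta\|^2+\|\bar v\|^2\ell^2)\le C\sigma^2\ell^2$. Some block $I_1$ therefore satisfies

$$Y^2:=\sum_{(j,\rho)\text{ transient on }I_1}\ \max_{t\in I_1}\alpha_{j\rho}(t)^2\le C\sigma^2\ell^2/M.\tag{6}$$

*Step 4: a good starting time.* Let $I_2$ be the initial part of $I_1$ of length $\ell/M$. It is dyadic of depth $i$, where $2^i=M^2$. By (4), the $2^i$ numbers $J(I')-2^{-i}J$ at this depth have nonnegative sum, and each is at most $\theta_iJ$. So for large $M$,

$$J(I_2)\ge\big(M^{-2}-(M^{2\gamma}-1)\big)J\ge J/(2M^2).$$

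Now $W(I_2)\le W(I)$ gives $\Phi(I_2)\le2M^{2\gamma}\Phi(I)\le4\Phi(I)$.

Let $s\in I_2$ attain the minimum in $\Phi(I_2)$, and abbreviate $k_\rho=k_\rho(s,D(I))$. The ratios $k_\rho(s,D(I_2))/k_\rho$ are all at least $1$, and their product is at most $4$. Hence

$$k_\rho(s,D(I_2))\le4k_\rho\quad\text{for every }\rho.\tag{7}$$

Also $D(I_2)\le C\sigma\ell/M$ by (5), while the endpoints of $I$ show that $D(I)\ge\sigma T$.

*Step 5: the contradiction.* Let $I^*=[s,s+\ell/2]\subseteq I_1$. Pairs transient on $I^*$ are also transient on $I_1$. Let $\mu_\rho$ be the sum of $\alpha_{j\rho}(s)$ over the units $j$ for which $(j,\rho)$ is transient on $I^*$. Split this sum according to a set $A$ that is optimal on the left side of (7). Cauchy–Schwarz on $A$ and (6) give

$$\mu_\rho\le4k_\rho\big(Y+D(I_2)\big)\le Ck_\rho\,\sigma\ell/\sqrt M.$$

Next, take $A$ in the definition of $k_\rho$ to be the set of units for which $(j,\rho)$ is persistent on $I^*$. For large $M$,

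$$k_\rho\le\varepsilon+\sqrt{n_\rho(I^*)}+\frac{\mu_\rho}{\sigma T}\le\varepsilon+\sqrt{n_\rho(I^*)}+\frac{k_\rho}2.$$

By (5) we have $\|\Delta_{I^*}w\|\le C\sigma\ell$. Thus P1 and P3 give $k_\rho|Q_\rho(I^*)|\le C\varepsilon\ell+2\|\Delta_{I^*}w\|\le C\sigma\ell$. The right side of Lemma 2 on $I^*$ is therefore at most

$$CK\ell+\sum_\rho\mu_\rho|Q_\rho(I^*)|+\sqrt R\,Y\|\Delta_{I^*}w\|\le CK\ell+C\sigma^2\ell^2/\sqrt M.$$

By (5), its left side is at least

$$(b+\|\bar v\|^2)\frac{\ell^2}8-|b|\ell-\frac{C\sigma^2\ell^2}M\ \ge\ \sigma^2\ell^2\Big(\frac18-\frac1\ell-\frac CM\Big).$$

Comparing the two, and using $\sigma^2\ge\varepsilon^2/2$,

$$\frac18\le\frac C{\sqrt M}+\frac{CK}{\varepsilon^2\ell}.$$

Fix $M$ large enough for the steps above and so that the first term is below $1/16$. This fixes $\gamma$ independently of $N$ and $K$. By (3), some $T_0\le\text{poly}$ forces $T\ge M^2$ and makes the second term smaller than $1/16$. This is a contradiction. $\square$

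## 5 Rigidity

A small gap does not by itself bound the weights, since the gap can vanish on unbounded cones. We now bound the distance that the weights can travel. Define

$$q(I)=1+\max\{|Q_\rho(I')|:\ I'\subseteq I,\ n_\rho(I')\ge1\},$$

where an empty maximum is $0$.

If $P=P_j(I)$, the vectors $e_\rho$ with $\rho\in P$ generate a simplicial cone, so their Gram matrix $\Gamma_P$ is invertible. Expanding $\Delta_{I'}w_j$ in P3 shows that for all $I'\subseteq I$,

$$\big\|\Delta_{I'}\alpha_{jP}-\Gamma_P^{-1}Q_P(I')\big\|\le C\sum_{\rho\notin P}|\Delta_{I'}\alpha_{j\rho}|.\tag{8}$$

Here the subscript $P$ selects the coordinates in $P$.

**Lemma 3:** On any window $I$, every $\alpha_{j\rho}$ varies by at most $Cq(I)$.

**Proof:** We use downward induction on $|P_j(I)|\le R$. Suppose $\rho\notin P_j(I)$ and $\alpha_{j\rho}(t)>0$ for some $t\in I$. Let $I'$ be the maximal subwindow containing $t$ on which $\alpha_{j\rho}$ is positive. One end of $I'$ is adjacent to a zero of $\alpha_{j\rho}$, so $\alpha_{j\rho}\le C$ there. Since $P_j(I')$ strictly contains $P_j(I)$, the induction hypothesis gives $\alpha_{j\rho}(t)\le Cq(I')\le Cq(I)$. This bounds the transient coordinates, of which there are none in the base case. Then (8) bounds the variation of the persistent ones. $\square$

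We need the following theorem of Stewart [12]. *For every subspace $V$ of a finite-dimensional coordinate space there is a finite $\chi(V)$ such that, for every positive definite diagonal matrix $\Omega$, the projection onto $V$ that is orthogonal for the inner product $y^\top\Omega y'$ has Euclidean operator norm at most $\chi(V)$.* Our diagonal entries will be counts of units, so uniformity in $\Omega$ gives uniformity in $K$.

**Proposition 2:** Let $S$ consist of the data cases and the states chosen in a window $I_0$. Suppose that $|F_x(w_t)-F_{x_1}(w_t)|\le E$ for all $x\in S$ and $t\in I_0$, where $E\ge1$. Then $\|w_{jt}-w_{jt'}\|\le CK^CE$ for all $j$ and all $t,t'\in I_0$.

**Proof:** For constants $p\ge2$ and $C_0\ge1$ to be chosen, put

$$\beta(I)=C_0E\prod_{U\subseteq\mathcal R}\Big(\frac{K+1}{n_U(I)+1}\Big)^p.$$

By Lemma 3 it suffices to prove $q(I)\le\beta(I)$ for all $I\subseteq I_0$. The constants $C$ below do not depend on $p$ or $C_0$.

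Let $I$ be a shortest counterexample, and omit $I$ from the notation. Every proper subwindow satisfies $q(I')\le\beta(I')\le\beta$. Hence some ray with $n_\rho\ge1$ has $1+|Q_\rho|>\beta$.

We first bound the transient coordinates in aggregate. Fix $t\in I$, a set $P\subseteq\mathcal R$ and a ray $\rho\notin P$, and let $U=P\cup\{\rho\}$. Sort the units with $P_j=P$ by decreasing $\alpha_{j\rho}(t)$, and suppose the $k$-th value is positive. Let $I'$ be the maximal subwindow containing $t$ on which the first $k$ of these coordinates are all positive. It is a proper subwindow, $n_U(I')\ge n_U+k$, and one of the $k$ coordinates is at most $C$ at an end of $I'$. By Lemma 3 the $k$-th value is at most

$$Cq(I')\le C\beta\Big(\frac{n_U+1}{n_U+1+k}\Big)^p.$$

Summing over $k\ge1$ gives

$$\sum_{j:P_j=P}\alpha_{j\rho}(t)\le C\beta\,(n_U+1)/p.\tag{9}$$

Let $\nu_P$ be the number of units with $P_j=P$. Sum (8) over the units, pad vectors with zeros, and add the increments of the transient coordinates. The result is

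$$\Delta m=\sum_{P\ne\emptyset,\ \nu_P\ge1}\nu_P\Gamma_P^{-1}Q_P+r,\qquad|r_\rho|\le C\beta\,(n_\rho+1)/p.\tag{10}$$

The bound on $r$ holds because the terms in (9) contribute only to coordinates $\rho'\in U$, and $n_U\le n_{\rho'}$ for these.

Now let $b_\rho=(a_{x\rho}-a_{x_1\rho})_{x\in S}$. By P2 and the hypothesis, $\|\sum_\rho\Delta m_\rho b_\rho\|\le CE$. Let $c_x$ be $|I|$ times the frequency of $x$ in the data, minus the number of steps of $I$ that choose $x$. These numbers sum to zero over $S$, so $Q_\rho=b_\rho\cdot c$.

Let $B_P$ be the matrix with rows $b_\rho$, $\rho\in P$. Stack the matrices $\Gamma_P^{-1/2}B_P$, for the sets $P$ occurring in (10), into a matrix $A$. Only finitely many such $A$ can occur for given $\mathcal X$ and $\mathcal G$. Let $\Omega$ be diagonal with entries $\nu_P$ on the rows belonging to $P$. Then (10) gives

$$\Big\|A^\top\Omega Ac+\sum_\rho r_\rho b_\rho\Big\|\le CE.$$

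Put $\eta=E+\beta/p$. If $n_\rho\ge1$, some $P\ni\rho$ has $\nu_P\ge2^{-R}n_\rho$. Using the rows of this $P$, we can write $r_\rho b_\rho=A^\top\Omega y_\rho$ with $\|y_\rho\|\le C\eta$. The vector $A^\top\Omega(Ac+\sum_{n_\rho\ge1}y_\rho)$ has norm at most $C\eta$ and lies in the range of $A^\top$. It therefore equals $A^\top y'$ with $\|y'\|\le C\eta$. Since $\|\Omega^{-1}\|\le1$, the vector $y=\Omega^{-1}y'-\sum y_\rho$ satisfies

$$A^\top\Omega(Ac-y)=0,\qquad\|y\|\le C\eta.$$

So $Ac$ is the $\Omega$-orthogonal projection of $y$ onto the range of $A$, and Stewart's theorem gives $\|Ac\|\le C\eta$. The blocks of $Ac$ are $\Gamma_P^{-1/2}Q_P$. Hence $1+|Q_\rho|\le C(E+\beta/p)$ whenever $n_\rho\ge1$. For $p,C_0\ge2C$ this is at most $\beta$, a contradiction. $\square$

## 6 Recurrence and Moment Matching

We now combine the two propositions. One difficulty remains: a chosen state has a score close to those of the data when it is chosen, but perhaps not at other times. We deal with this by induction on the number of states in use, much as proofs of the cycling theorem [6] induct on the span of the updates.

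**Theorem:** For every finite $\mathcal X$ and $\mathcal G$ there are constants $C$ and $\kappa$ with the following property. For all $K$ and $N$, all data, all candidate sets containing the data, all initial weights and all ways of breaking ties, the herding sequence (1) satisfies

$$\|w_t\|\le\|w_0\|+C(NK)^\kappa\quad\text{for all }t\ge0.$$

**Proof:** Choose $G^*\le\text{poly}$ with $G^*\ge C_1KT_0$ and $G^*\ge\sup_t\|v_t\|^2$. Let $t_0$ be the first time at which the gap is at most $G^*$. By (2) the norm does not increase up to time $t_0$, so we may assume $t_0$ is finite.

By Proposition 1 and P1, the gap is at most $G^*+CKT_0$ at all times $t_0+iT_0$. Hence $G_t\le\bar G$ for all $t\ge t_0$, where $\bar G\le\text{poly}$. The $N$ nonnegative numbers $F_{x_t^*}(w_t)-F_{x_n}(w_t)$ sum to $NG_t$, so

$$|F_x(w_t)-F_{x_1}(w_t)|\le N\bar G\quad\text{for }t\ge t_0,\ x\in\{x_t^*,x_1,\dots,x_N\}.\tag{11}$$

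Consider windows starting at or after $t_0$ in which at most $i$ distinct visible states are chosen. Let $L_i$ be the supremum of $\|w_{jt}-w_{jt'}\|$ over all units $j$ and all times $t,t'$ in such a window. Then $L_0=0$.

Take such a window $I$, a time $t\in I$, and a state $x$ chosen in $I$. Move from $t$ to the next step $\tau$ of $I$ that chooses $x$, or to the previous such step if there is no next one. The intervening steps use at most $i-1$ states, so $\|w_{jt}-w_{j\tau}\|\le L_{i-1}+C$ for all $j$. By (11), Proposition 2 applies to $I$ with $E=N\bar G+CK(L_{i-1}+1)$. Therefore

$$L_i\le CK^C\big(N\bar G+L_{i-1}+1\big).$$

After $|\mathcal X|$ iterations we get $L_{|\mathcal X|}\le\text{poly}$. Finally, $\|w_t\|\le\|w_{t_0}\|+\sqrt K\,L_{|\mathcal X|}$ for all $t\ge t_0$. $\square$

**Corollary:** For every $T\ge1$,

$$\Big\|\frac1T\sum_{t<T}g(x_t^*,z_t^*)-\frac1T\sum_{t<T}\frac1N\sum_ng(x_n,z_{nt}^*)\Big\|\le\frac{2\|w_0\|+C(NK)^\kappa}T.$$

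Indeed, as in [13], the left side equals $\|w_T-w_0\|/T$.

## 7 Local Search with Memory

Taking $\mathcal C$ to be the data already makes (1) tractable, but then every visible pseudo-sample is a data case. The tractable algorithm of [13] produces new states by running a local search from the best data case. Our bound extends to this scheme if the search remembers its results.

**Proposition 3:** Keep a list of visible states, initially the data. At each step, start from the best member of the list with its optimal hidden variables, and run any search that does not increase the energy. Let $x_t^*$ be the visible state reached, add it to the list, and choose the hidden variables and update the weights as in (1). Then the Theorem and the Corollary hold with $C$ replaced by $|\mathcal X|C$.

**Proof:** The state $x_t^*$ has the highest score in the enlarged list. This list takes at most $|\mathcal X|$ successive values. While it is constant, the weights follow (1) with a fixed candidate set. Apply the Theorem to each of these periods in turn. $\square$

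Apart from the search, step $t$ evaluates at most $N+t+1$ scores. Each of them splits into $K$ maximizations over a single hidden unit.

## 8 Lower Bounds

We now show that the degree $\kappa$ must depend on the types, and that some restriction on the search, such as memory, is needed. Both examples use units with weights $w_j=(u_j,v_j)\in\mathbb R^2$.

A *machine* has finitely many unit types and finitely many *moves* $x$. For each type and move it has a continuous, positively homogeneous, piecewise linear function $h_x$ on the plane. Cut the plane by lines through the origin into sectors on which all these functions are linear. Move $x$ subtracts from each $w_j$ the gradient of $h_x$ on a closed sector of our choice containing $w_j$. The *value* of the move is $\sum_jh_x(w_j)$.

**Lemma 4:** Every machine is realized by a model whose visible states are the moves and one data case $0$. The difference $F_x-F_0$ is the value of $x$, and performing move $x$ is a weight update (1) with $x_t^*=x$ and optimal hidden variables.

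**Proof:** Let $f_0$ be a large multiple of the sum of the distances to the lines. Then every $f_x=f_0+h_x$ is convex across each sector boundary, and hence convex. Let $z$ range over the sectors, and let $g(x,z)$ be the gradient of $f_x$ on sector $z$. Then $\max_zw\cdot g(x,z)=f_x(w)$, and the maximum is attained by any sector containing $w$. Using the same sector for $0$ and for $x$ gives the update $-\nabla h_x$. $\square$

**Proposition 4:** For every integer $L\ge1$ there are $\mathcal X$, $\mathcal G$ and a single data case such that, for infinitely many $K$, some run of idealized herding has $\|w_0\|\le\sqrt K$ and reaches $\|w_t\|\ge K^L$.

**Proof:** We use machines in which each function $h$ supplies two moves, $h$ and $-h$. All positions and values will be integers. The *load* of a run from the origin is the largest absolute value of any move at any time. Let $n$ be large. Implied constants may depend on $L$.

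Start with one unit, the function $h=u$, and a run that takes the unit to $u=n^{L+1}$. Its load is $n^{L+1}$. We show how to simulate any run with $O(n)$ units and load $E$ by a run with $O(n)$ units and load $2E/n+O(n)$.

For each old function, with total $H$ over the old units, add a *reservoir* of $n$ units of a new type. Extend the function by $u$ on its own reservoir and by zero on the other reservoirs. For each reservoir also add the two functions

$$h'=\max(0,v),\qquad h''=\max\big(0,\min(2v,|u|+v)\big),$$

extended by zero to all other types. Their moves can carry a single reservoir unit along the path

$$(u,0)\to(u,|u|)\to(0,0)\to(u',|u'|)\to(u',0).$$

The vertical parts use $h'$ and the diagonal parts use $h''$. The other reservoir units have $v=0$, and stay put by choosing a sector in the lower half plane.

Before each old move, we keep the reservoir units at $(\lfloor(k-H)/n\rfloor,0)$ for $k=0,\dots,n-1$. These first coordinates sum to $-H$, so the extended function has value zero. An old move changes each $H$ by $O(n)$ and each reservoir coordinate by at most one. The prescribed coordinates are monotone in $H$, so each reservoir is then at total distance $O(n)$ from its new prescribed positions. We relocate its units one at a time. The travelling unit has $|u|,|v|\le E/n+2$, so all values stay at most $2E/n+O(n)$ in absolute value.

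After $L$ such simulations the load is $E=O(n)$, and the types do not depend on $n$. Realize this machine by Lemma 4.

It remains to make herding choose the desired moves. Add an idle visible state $\circ$, whose features on the existing units equal those of the data case. Add $2E+1$ controller units whose hidden variable ranges over the moves, with features

$$g(0,z)=0,\qquad g(\circ,z)=(2,-\mathbf e_z),\qquad g(x,z)=(-2,\mathbf e_x).$$

Here the $\mathbf e_x$ are standard basis vectors indexed by the moves. Start each controller at $(1,0)$, where it prefers $\circ$ to every other state by at least $1$. The controllers outweigh the machine, so herding chooses $\circ$, and the machine can stay put. Break the controllers' tie in $z$ in favour of the next desired move $x$. They move to $(-1,\mathbf e_x)$, where each prefers $x$ by at least $1$. Herding now chooses $x$, and the controllers return to $(1,0)$.

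The whole run is thus reproduced with $K=O(n)$ units, and it reaches norm at least $n^{L+1}\ge K^L$. $\square$

**Proposition 5:** There are a visible space, one unit type and one data case with the following property. For $K=24L+1$, some run from $w_0=0$ reaches $\|w_t\|\ge2^L$, although all hidden variables are optimal and every $x_t^*$ scores at least as well as the data case.

**Proof:** By Lemma 4 it suffices to give a machine and a run in which each move has nonnegative value when it is used. Let $A=(1,-1)$ and $B=(8,1)$. For $e\in\{A,B\}$, let $b_e$ be a continuous homogeneous piecewise linear function that equals $e\cdot w$ in a narrow sector around $e$ and vanishes outside a slightly wider one. We take these two sectors to meet each other and the $u$-axis only at the origin.

For $a$ a positive multiple of $16$ we use the following operations. Units not mentioned lie at the origin or on the positive $u$-axis, and choose a sector with zero gradient.

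| Move | Function | Steps | Effect |
|---|---|---|---|
| start | $-16b_A$ | $1$ | one unit $0\to16A$ |
| store | $\max(0,-v)$ | $a$ | one unit $aA\to(a,0)$ |
| lift | $4b_A-\max(0,v)$ | $a/8$ | one unit $aA\to\frac a2A$; 24 units $(a,0)\to\frac a8B$ |
| launch | $b_B-24b_A$ | $a/16$ | one unit $\frac a2A\to2aA$; 24 units $\frac a8B\to\frac a{16}B$ |
| clear | $b_B$ | $a/16$ | 24 units $\frac a{16}B\to0$ |

The value of start is zero, and the values of store and clear are nonnegative. Throughout lift the value is at least $4a-24a/8>0$. Throughout launch it is at least $24\cdot65a/16-24\cdot4a>0$.

We claim that $24i+1$ units at the origin suffice to place one of them at $16\cdot2^iA$, return the others to the origin, and leave previously stored units untouched. For $i=0$, use start. To pass from $i$ to $i+1$, run the procedure for $i$ and store the result, 24 times. Then run it once more, and apply lift, launch and clear. Taking $i=L$ proves the proposition. $\square$

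This run satisfies $w_t\cdot v_t\le0$ at every step. Hence no subexponential bound for this class of models follows from the hypothesis of the perceptron cycling theorem.

## 9 Discussion

For a fixed visible space and fixed unit types, the constant in the $O(1/T)$ rate of herding is polynomial in the number of hidden units and the number of data cases. What separates this from the exponential behaviour in Proposition 5 is the comparison made in Lemma 2: a state chosen later was already a candidate earlier.

The degree produced by our proof is very large and grows with the visible space, so the result describes scaling in $K$ and $N$ rather than practical constants. Proposition 4 rules out a universal degree for general types, but both lower bounds use specially designed units and chosen tie-breaking. We do not know whether RBMs admit a bound that is also polynomial in the number of visible units, or whether their usual alternating maximization needs memory.
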